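# Distilling Without Logits Squares the Acceptance Rate in the Worst Case: Exact Limits for Every Bounded f-Divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Speculative decoding is fast when a small draft model agrees with the target model. Drafts distilled from the target's logits have been found to outperform drafts distilled from its sampled text, and we determine the worst-case size of this gap. Fix a finite class $\mathcal Q$ of drafts, which need not contain the target, and let $\alpha$ be its best acceptance rate. With logits, a learner can approach $\alpha$. From independent context–token samples alone it can approach $\alpha^2$, and no learner can guarantee more for all classes, at any sample size.

We find the corresponding exact curve for every bounded $f$-divergence. One algorithm, which is not told the divergence, comes within $\varepsilon$ of all these curves at once. It uses $O(\varepsilon^{-2}\log(|\mathcal Q|/\varepsilon))$ samples for any vocabulary, and returns a randomized ensemble that evaluates $\tilde O(\varepsilon^{-2})$ members of $\mathcal Q$ per token. The optimal approximation factor is $2$ for the squared Hellinger distance and the Jensen–Shannon divergence, and infinite for reverse KL. For the first two, any factor above $2$ is attainable with additive error $O(\log|\mathcal Q|/n)$ from $n$ samples. The results are statistical: training enumerates the class.

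## 1 Introduction

Speculative decoding (SD) lets a cheap *draft* model propose tokens that an expensive *target* model checks in parallel (Leviathan et al., 2023; Chen et al., 2023). Its speed depends on the acceptance rate, which is one minus the average total variation distance (TVD) between the two models. DistillSpec (Zhou et al., 2024) raises this rate by knowledge distillation (KD), and its experiments support two conclusions:

- White-box KD, which sees the target's probabilities, beats black-box KD, which sees only generated tokens.
- The training divergence should be tuned to the task and the decoding strategy.

Experiments cannot tell whether black-box KD falls behind because maximum likelihood is a poor method or because the samples lack the necessary information. If the draft class contains the target, enough samples remove the gap. A useful draft, however, is too small to represent its target. We therefore ask what samples can achieve when *every* draft in the class is wrong.

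We answer this question exactly in the worst case. Maximum likelihood can be arbitrarily bad, but a better method recovers the square of the best acceptance rate. The remaining loss is unavoidable. Moreover, one divergence-free method attains the best possible guarantee for every bounded $f$-divergence, so tuning the divergence cannot improve these guarantees.

The contributions are:

(i) **Exact limits.** For finite draft classes and each bounded $f$-divergence, we identify the best guarantee available from independent samples (Theorems 4.1 and 4.2). For acceptance, it is $\alpha^2$.

(ii) **One optimal learner.** A single randomized ensemble approaches all these limits at once. Its sample size does not depend on the vocabulary. The number of drafts it evaluates per token depends only on the accuracy (Theorem 4.1).

(iii) **Sharp constants with fast rates.** We compute the optimal factors for the generalized Jensen–Shannon and power divergences, including squared Hellinger (Corollary 5.1). We approach them with additive error of order $1/n$, and prove a cumulative version for dependent token streams (Theorem 4.3).

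## 2 Related Work

**Distillation for speculative decoding.** Zhou et al. (2024) compare several divergences against sequence-level black-box KD (Kim and Rush, 2016). Later work designs white-box objectives around TVD or the Bhattacharyya coefficient (Samarin et al., 2026; Sharma, 2026; Wu et al., 2026). Those papers study particular losses. Our lower bound covers every learner that sees only sampled tokens.

**Hypothesis selection.** Without contexts, our problem is agnostic density estimation. For TVD, the minimum-distance method of Yatracos (1985) gives approximation factor $3$. Bousquet, Kane and Moran (2019) showed that $3$ is optimal for selecting a member of the class with high probability. They also achieved factor $2$ with unrestricted outputs, matching a lower bound of Chan et al. (2014). Bousquet et al. (2021) obtained factor $2$ with nearly optimal sample complexity.

These are the closest earlier results. They guarantee acceptance $2\alpha-1$, which says nothing when $\alpha\le1/2$. We determine the whole curve, do so for all bounded $f$-divergences with one estimator, and allow contexts that never repeat. Our lower bound uses their idea of a random target whose average conceals the best hypothesis.

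For squared Hellinger distance, test-based estimators and $\rho$-estimators achieve a constant factor with additive error of order $1/n$ (Birgé, 2006; Baraud, Birgé and Sart, 2017; see also Suresh, 2021). We know of no earlier determination of the optimal factor for this loss or for the Jensen–Shannon family. For forward KL, averaging Bayesian predictions gives factor $1$ in expectation (Yang, 2000).

**Forecasting against tests.** Our algorithm is an instance of defensive forecasting (Vovk, Takemura and Shafer, 2005), with the multiplicative update of Cesa-Bianchi, Mansour and Stoltz (2007). The idea that passing tests can give guarantees for many losses comes from outcome indistinguishability and omniprediction (Dwork et al., 2021; Gopalan et al., 2022). Clipped likelihood ratios go back to Huber (1965). The new step is to show that monotone tests of the likelihood ratio certify the *optimal* guarantee for every bounded $f$-divergence.

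## 3 Background: Distilling a Draft Model

**Notation.** Let $\Omega$ be a finite vocabulary. The target $p$ and each draft $q$ assign a distribution on $\Omega$ to every context $x$. A *black-box learner* knows the class $\mathcal Q$ and receives independent examples $(x_t,y_t)$ with $x_t\sim\mu$ and $y_t\sim p(\cdot\mid x_t)$. It may output any draft. We assume nothing about $\mu$ or $p$.

**Efficiency measure: acceptance rate.** Define
$$
\alpha(q)=\mathbb E_{x\sim\mu}\sum_{v\in\Omega}\min\{p(v\mid x),q(v\mid x)\}.
$$
Suppose outputs have length $T$, and $x$ consists of a prompt and the prefix before a uniformly random position of the target's response. Then $\alpha(q)$ is the acceptance rate of Zhou et al. (2024), averaged over prompts. SD with unlimited block size rejects $T(1-\alpha(q))$ tokens in expectation.

**General divergences.** An *agreement function* is a continuous, concave, positively 1-homogeneous map $A:[0,\infty)^2\to[0,\infty)$ with $A(s,0)=A(0,r)=0$ and $A(1,1)=1$. The agreement of a draft is
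$$
\rho_A(q)=\mathbb E_{x\sim\mu}\sum_v A\big(p(v\mid x),q(v\mid x)\big)\in[0,1].
$$
Up to scaling, the losses $1-\rho_A$ are exactly the expected bounded $f$-divergences (Appendix A.1). Acceptance corresponds to $A=\min$. Write $\rho_A^*=\max_{q\in\mathcal Q}\rho_A(q)$ and $\alpha^*=\max_{q\in\mathcal Q}\alpha(q)$.

**Two baselines.** A white-box learner observes $p(\cdot\mid x_t)$ and can maximize empirical agreement. By Hoeffding's inequality, it reaches $\rho_A^*-\varepsilon$ with probability $1-\delta$ from $O(\varepsilon^{-2}\log(2|\mathcal Q|/\delta))$ examples.

Maximum likelihood has no comparable guarantee. Let $p$ put mass $1-t$ on token 1 and mass $t$ on token 2. Let $\mathcal Q$ contain the point mass on token 1 and the uniform distribution. Once token 2 appears, maximum likelihood selects the uniform draft. Its acceptance is at most $2/|\Omega|$, although $\alpha^*\ge1-t$.

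## 4 Optimal Distillation from Sampled Tokens

**The limit curve.** Call a finitely supported law of $(s,r)\in[0,\infty)^2$ *admissible* if $\mathbb E[r]=1$ and $\mathbb E[s\mid r]=1$. For $\rho\le1$, define
$$
\Gamma_A(\rho)=\inf\big\{\mathbb E A(s,1):\ (s,r)\text{ admissible},\ \mathbb E A(s,r)\ge\rho\big\}.\tag{1}
$$
Here $s$ and $r$ represent the target and a competing draft, each divided by the learned draft. The condition $\mathbb E[s\mid r]=1$ says that the competitor's likelihood ratio exposes no error in the learned draft. We will show that $\Gamma_{\min}(\alpha)=\alpha^2$ on $[0,1]$.

**The algorithm.** A *bet* $i$ consists of a draft $q_i\in\mathcal Q$ and a continuous nondecreasing function $\chi_i:[0,\infty]\to[0,1/2]$. We require $\chi_i(r)\le\Lambda r$ for a common finite $\Lambda$. We use the conventions $0/0=0$ and $u/0=\infty$ for $u>0$.

> **Algorithm 1.** Start with a probability vector $w=\pi$ on a countable pool of bets. In round $t$:
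>
> 1. Let $\bar w$ be $w$ normalized to sum to one. For each context $x$ and token $v$, put
> $$F_v(u)=\sum_i\bar w_i\,\chi_i\big(q_i(v\mid x)/u\big).$$
> 2. Choose $\hat q_t(\cdot\mid x)$ by water-filling: the values $F_v(\hat q_t(v\mid x))$ are equal on its support and no larger elsewhere.
> 3. Observe $(x_t,y_t)$. With all drafts evaluated at $x_t$, set
> $$z_{t,i}=\chi_i\Big(\frac{q_i(y_t)}{\hat q_t(y_t)}\Big)-\sum_v\hat q_t(v)\,\chi_i\Big(\frac{q_i(v)}{\hat q_t(v)}\Big),\qquad w_i\leftarrow w_i(1+z_{t,i}).$$
>
> In the *$k$-sampled version*, step 1 replaces $\bar w$ by the empirical distribution of $k$ independent draws from $\bar w$. The same draws serve all contexts.

A bet gains weight when the target produces tokens favored by its draft more often than $\hat q_t$ predicts. Step 2 prevents the pool as a whole from gaining.

**Theorem 4.1 (One learner for all bounded divergences).** *Let $\mathcal Q$ be finite and $\varepsilon,\delta\in(0,1/2)$. There is a pool of bets for which the $k$-sampled version of Algorithm 1, run with*
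$$
n=O\Big(\frac1{\varepsilon^2}\log\frac{|\mathcal Q|}{\varepsilon\delta}\Big)\ \text{ independent examples and }\ k=O\Big(\frac1{\varepsilon^2}\log\frac1\varepsilon\Big),
$$
*has the following property. For every $\mu$ and $p$, with probability at least $1-\delta$, simultaneously for all agreement functions $A$,*
$$
\frac1n\sum_{t=1}^n\rho_A(\hat q_t)\ \ge\ \Gamma_A(\rho_A^*-\varepsilon)-\varepsilon .
$$
*In particular, the average acceptance rate is at least $(\alpha^*)^2-3\varepsilon$. The implied constants are absolute.*

To deploy the result, choose $t$ uniformly for each request and draft with $\hat q_t$. This evaluates at most $k$ members of $\mathcal Q$ per token. By concavity, the deterministic average of the $\hat q_t$ has at least the same agreement.

The proof is in Appendices A.2 and A.3. Duality for (1) produces a test that certifies the bound for a given $A$. We show that this test can always be chosen bounded and monotone in the likelihood ratio. Such tests are approximated by positive combinations of ramps, so one pool of ramps serves every divergence.

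**Theorem 4.2 (No learner does better).** *For every agreement function $A$, every $\rho\in[0,1)$ and every $\varepsilon>0$, there are a finite vocabulary and a finite class $\mathcal Q$ with the following property. For every $n$ and every randomized black-box learner using $n$ examples, there are $\mu$ and $p$ such that*
$$
\rho_A^*\ge\rho\qquad\text{and}\qquad\mathbb E\,\rho_A(\hat q)\le\Gamma_A(\rho)+\varepsilon .
$$

Appendix A.4 gives the proof, and a small example shows the obstruction. Arrange 25 tokens in a circle, and let each draft be uniform on 20 consecutive tokens. The target has a secret window of 20 consecutive tokens. In each context, it gives probability $1/20$ to each of 16 randomly chosen tokens in that window, and probability $1/5$ to one random token outside it.

The matching draft has acceptance $0.8$. Yet the sampled tokens are uniform until a context repeats, whichever window is secret. With enough contexts, no learner can guarantee more than $0.8^2+1/25=0.68$.

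**Faster rates for smooth divergences.** Let $\beta,\theta\in(0,1)$, and write $H(\beta)=-\beta\ln\beta-(1-\beta)\ln(1-\beta)$ and $M=\beta p+(1-\beta)q$. Consider the following divergences and constants:
$$
\begin{aligned}
D_{\mathrm{JSD}[\beta]}(p\|q)&=\beta D_{\mathrm{KL}}(p\|M)+(1-\beta)D_{\mathrm{KL}}(q\|M),& C&=\frac{H(\beta)}{\beta\ln(1/\beta)},\\
D_\theta(p\|q)&=1-\sum_vp(v)^\theta q(v)^{1-\theta},& C&=\frac1\theta .
\end{aligned}\tag{2}
$$
The power divergence $D_{1/2}$ is the squared Hellinger distance.

**Theorem 4.3 (Sharp constants with fast rates).** *Let $(D,C)$ be a pair from (2). Let $\mathcal Q$ be countable with a positive prior $\pi$, and let $\tau,\delta\in(0,1)$. Algorithm 1, with a suitable pool and no subsampling, satisfies the following for a constant $K_D$ depending only on $D$.*

*(a) Suppose each context $x_t$ depends arbitrarily on the past, and $y_t$ is then drawn from $p(\cdot\mid x_t)$. With probability at least $1-\delta$, for all $n$ and all $q\in\mathcal Q$,*
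$$
\sum_{t\le n}D(p\|\hat q_t)(x_t)\le(C+\tau)\sum_{t\le n}D(p\|q)(x_t)+\frac{K_D}{\tau}\ln\frac2{\pi(q)\delta}.
$$
*(b) For independent examples, with probability at least $1-\delta$, the average $\hat q=\frac1n\sum_{t\le n}\hat q_t$ satisfies*
$$
\mathbb E_xD(p\|\hat q)\le\inf_{q\in\mathcal Q}\Big[(C+\tau)\,\mathbb E_xD(p\|q)+\frac{K_D}{\tau n}\ln\frac2{\pi(q)\delta}\Big].
$$

The proof is in Appendix A.5. Part (a) applies to the successive tokens of autoregressive text. Its additive term does not grow with the length of the text.

## 5 Consequences

### 5.1 The price of each divergence

The *optimal factor* of a loss $D$ is the infimum of the constants $C$ with this property: for every vocabulary, finite class and $\varepsilon>0$, some black-box learner with a fixed sample size has expected loss at most $C\min_q\mathbb E_xD(p\|q)+\varepsilon$ for all $\mu$ and $p$.

**Corollary 5.1.** *The curves on $0\le\rho\le1$ and the optimal factors are as follows.*

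| Objective | $A(s,r)$ | $\Gamma_A(\rho)$ | Optimal factor |
|---|---|---|---|
| TVD (acceptance) | $\min(s,r)$ | $\rho^2$ | $2$ (previously known) |
| Acceptance with lenience $0<\ell<1$ | $\min(s/\ell,r)$ | $\ell\rho^2$ | $\infty$ |
| Squared Hellinger | $\sqrt{sr}$ | $\rho^2$ | $2$ |
| Power divergence $D_\theta$ | $s^\theta r^{1-\theta}$ | $\rho^{1/\theta}$ | $1/\theta$ |
| Jensen–Shannon | Appendix A.1 | given by (1) | $2$ |
| $\mathrm{JSD}[\beta]$ | Appendix A.1 | given by (1) | $H(\beta)/(\beta\ln(1/\beta))$ |
| Reverse KL | (unbounded loss) | not defined | $\infty$ |

The proof is in Appendix A.6. The factor for $\mathrm{JSD}[\beta]$ tends to $1$ at the forward-KL end, $\beta\to0$, and to infinity at the reverse-KL end. The lenience row concerns the rule that accepts with probability $\min\{1,p/(\ell q)\}$, evaluated on the fixed distribution $\mu$. It does not model the change of contexts caused by lossy decoding.

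**Density estimation.** The upper-bound proofs remain valid when sums over $\Omega$ are integrals of densities against a $\sigma$-finite measure. The lower bound also holds without contexts (Appendix A.4). Thus $2$ is the optimal leading constant for agnostic density estimation over finite classes in squared Hellinger distance, and every larger constant is attainable at rate $\log|\mathcal Q|/n$.

### 5.2 Distillation recipe

**The value of logits.** In the worst case, losing the logits changes the rejection rate from $1-\alpha^*$ to $1-(\alpha^*)^2$, a factor of $1+\alpha^*$. The same expression appears, for a different problem, as the many-class limit of the nearest-neighbor bound of Cover and Hart (1967).

**Recommendation.** With logits, the objective of interest can be estimated and should guide the choice of draft. With samples alone, fitting against bounded monotone likelihood-ratio tests gives the best worst-case guarantee for all bounded $f$-divergences together.

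**Limitations.** Individual targets may have much smaller gaps than the worst case. Algorithm 1 keeps weights for all members of $\mathcal Q$, so it is not an efficient training method for neural networks. Its ensemble also costs more to evaluate than one draft, so our bounds concern acceptance and not wall-clock time. Some departure from $\mathcal Q$ is necessary for Theorem 4.1, by the factor-$3$ lower bound of Bousquet, Kane and Moran (2019).

## 6 Conclusion

When the draft class cannot represent the target, sampled text can conceal information that no fixed number of samples recovers. Equation (1) measures the worst-case loss exactly for every bounded $f$-divergence, and one learner approaches all of these limits. For speculative decoding, the best guaranteed acceptance rate is the square of the white-box rate.

## Appendix A: Method

### A.1 Divergence functions

Let $f$ be convex with $f(1)=0$, and put $\phi(s,r)=rf(s/r)$. The divergence $D=\sum_v\phi(p(v),q(v))$ is bounded exactly when the limits $a=\phi(1,0)$ and $b=\phi(0,1)$ are finite. Unless $D$ vanishes identically, $a+b>0$. Then
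$$
A(s,r)=\frac{as+br-\phi(s,r)}{a+b}
$$
is an agreement function, and $D=(a+b)(1-\sum_vA(p(v),q(v)))$. Conversely, an agreement function gives the convex function $f(s)=1-A(s,1)$.

For the two families in (2), we scale so that $a+b=1$. With $M=\beta s+(1-\beta)r$, this gives
$$
\phi(s,r)=\frac{\beta s\ln(s/M)+(1-\beta)r\ln(r/M)}{H(\beta)}
\quad\text{or}\quad
\phi(s,r)=\theta s+(1-\theta)r-s^\theta r^{1-\theta}.\tag{3}
$$
In both cases $\phi\ge0$ and $C=1/a$.

**Lemma A.1.** *Every agreement function has the following properties.*

1. *It is nondecreasing in each argument, and $A(s,r)/s\to0$ as $s\to\infty$.*
2. *For $r<r'$, the difference $A(s,r')-A(s,r)$ is nondecreasing in $s$.*
3. *$\Gamma_A$ is convex and nondecreasing, and it vanishes for $\rho\le0$.*

*Proof.* Concavity and homogeneity make $A$ superadditive. Since $A\ge0$, it is nondecreasing. Also $A(s,r)/s=A(1,r/s)\to0$.

For part 2, let $s<s'$. The vectors $(s',r)$ and $(s,r')$ are linearly independent, and their cone contains $(s,r)$ and $(s',r')$. The two pairs have the same sum, so the two coefficients of each generator add to one. Superadditivity gives $A(s,r)+A(s',r')\ge A(s',r)+A(s,r')$.

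Monotonicity of $\Gamma_A$ is immediate. It is convex because mixtures of admissible laws are admissible. Call $s$ an *$R$-spike* if it equals $R$ with probability $1/R$ and is zero otherwise. By part 1, $\mathbb EA(s,1)\to0$ as $R\to\infty$. Taking $r=1$ shows that $\Gamma_A(\rho)=0$ for $\rho\le0$. ∎

### A.2 The learned draft passes the tests

**Lemma A.2 (Water-filling).** *In step 2 of Algorithm 1, there are a distribution $\hat q$ and a level $\kappa\ge0$ such that $F_v(\hat q(v))\le\kappa$ for every $v$, with equality when $\hat q(v)>0$. Consequently, without subsampling, $\sum_i\bar w_iz_{t,i}\le0$.*

*Proof.* Put $\bar q=\sum_i\bar w_iq_i$. Each $F_v$ is continuous and nonincreasing on $[0,\infty)$, and $uF_v(u)\le\Lambda\bar q(v)$. Let $u_v^-(h)$ and $u_v^+(h)$ be the lengths of the intervals $\{F_v>h\}$ and $\{F_v\ge h\}$. For $h>0$, both are at most $\Lambda\bar q(v)/h$. Define
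$$
\kappa=\inf\Big\{h>0:\sum_vu_v^-(h)\le1\Big\}.
$$
Letting $h\downarrow\kappa$ gives $\sum_vu_v^-(\kappa)\le1$.

If $\kappa>0$, letting $h\uparrow\kappa$ gives $\sum_vu_v^+(\kappa)\ge1$. Take $\hat q$ to be a convex combination of $u^-(\kappa)$ and $u^+(\kappa)$ with total mass one. If $\kappa=0$, add a multiple of $\bar q$ to $u^-(0)$ to reach mass one. In both cases, continuity and monotonicity of $F_v$ give the stated property.

Finally, $\sum_i\bar w_iz_{t,i}=F_{y_t}(\hat q(y_t))-\sum_v\hat q(v)F_v(\hat q(v))\le\kappa-\kappa=0$. ∎

Let $\mathcal F_{t-1}$ be the history before round $t$. Write $\mathbb E_t$ for expectation conditional on this history and on $\hat q_t$. The next lemma also holds if $\mathbb E_t$ further conditions on $x_t$.

**Lemma A.3 (No bet wins much).** *Suppose $\mathbb E[\sum_i\bar w_iz_{t,i}\mid\mathcal F_{t-1}]\le\xi$ in every round. With probability at least $1-\delta$, for all $n$ and $i$,*
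$$
\sum_{t\le n}\big(\mathbb E_tz_{t,i}-2\,\mathbb E_tz_{t,i}^2\big)\le n\xi+2\ln\frac2{\pi_i\delta}.
$$

*Proof.* Let $P_{n,i}=\prod_{t\le n}(1+z_{t,i})$, and let $S_{n,i}$ be the left side above. By hypothesis, $e^{-n\xi}\sum_i\pi_iP_{n,i}$ is a nonnegative supermartingale starting at one. Since $(1+z)^{-1}\le1-z+2z^2$ for $z\ge-1/2$, so is $\sum_i\pi_ie^{S_{n,i}}/P_{n,i}$.

By Ville's maximal inequality, both stay below $2/\delta$ with probability at least $1-\delta$. On this event, multiplying their $i$-th terms gives $\pi_i^2e^{S_{n,i}-n\xi}\le(2/\delta)^2$. ∎

For Theorem 4.1, set $m=\lceil2/\varepsilon\rceil$ and $\eta=\varepsilon/16$, and define the ramps
$$
R_j(r)=\min\{1,(mr-j)_+\},\qquad j=0,\dots,m^2.
$$
The pool consists of all pairs $(q,\eta R_j)$, with uniform initial weights. Also set
$$
\omega=\varepsilon/12,\qquad k=\big\lceil2\omega^{-2}\ln\big(12(m+1)/\omega^2\big)\big\rceil .
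$$

**Lemma A.4 (Subsampling).** *For this pool, the $k$-sampled algorithm satisfies the hypothesis of Lemma A.3 with $\xi=\eta\varepsilon/4$.*

*Proof.* Fix the history and the context, which is independent of the sampled bets $i_1,\dots,i_k$. Divide all test functions by $\eta$. Let $F_v$ be the function of step 1 for the weights $\bar w$, and let $\hat F_v$ be its sampled version. Let $\hat q$ and $\kappa$ come from water-filling with $\hat F$. Define
$$
B=\{v:\ \sup_u|F_v(u)-\hat F_v(u)|>\omega\}.
$$

Fix $v$. Choose a grid of at most $6/\omega$ points in $[0,\infty]$, including both endpoints, such that $F_v$ changes by at most $\omega/4$ between neighbors. By monotonicity, $v\in B$ forces a deviation greater than $3\omega/4$ at a grid point. Conditioning on one draw $i_l$ moves the mean of $\hat F_v(u)$ by at most $1/k\le\omega/4$. Hoeffding's inequality therefore gives
$$
\Pr(v\in B\mid i_l)\le\frac{12}\omega e^{-k\omega^2/2}\le\frac\omega{m+1}.\tag{4}
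$$

The water-filling property implies
$$
\sum_vp(v)F_v(\hat q(v))\le\kappa+\omega+p(B),\qquad
\sum_v\hat q(v)F_v(\hat q(v))\ge\kappa-\omega-\kappa\hat q(B).
$$
Since $R_j(r)\le mr$, we also have
$$
\kappa\hat q(v)=\hat q(v)\hat F_v(\hat q(v))\le\frac mk\sum_{l=1}^kq_{i_l}(v).
$$
By (4), both $p(B)$ and each $q_{i_l}(B)$ have expectation at most $\omega/(m+1)$. Hence
$$
\mathbb E\sum_v(p(v)-\hat q(v))F_v(\hat q(v))\le2\omega+(1+m)\frac\omega{m+1}=\frac\varepsilon4 .
$$
Multiplying by $\eta$ proves the lemma. ∎

### A.3 Justification of monotone tests

**Lemma A.5 (Monotone certificate).** *Fix $A$ and $\rho\in(0,1)$. Let $c\ge0$ be a subgradient of $\Gamma_A$ at $\rho$, and put $G=c\rho-\Gamma_A(\rho)\le c$. There are $\lambda\in[0,G]$ and a nondecreasing $\psi:[0,\infty)\to[0,K]$, where $K=1+G-\lambda$, such that for all $s,r\ge0$,*
$$
cA(s,r)-A(s,1)\le G+\lambda(r-1)+\psi(r)(s-1),\tag{5}
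$$
$$
cA(s,r)\le Ks+\lambda r.\tag{6}
$$

*Proof.* Put $h_r(s)=cA(s,r)-A(s,1)$. By the subgradient inequality, every admissible law has $\mathbb Eh_r(s)\le G$. Let $g(r)$ be the supremum of $\mathbb Eh_r(s)$ over finitely supported laws of $s\ge0$ with mean one. It is finite by Jensen's inequality.

For $s\le1$, mix the values $s$ and $R$ to obtain mean one, and let $R\to\infty$. Lemma A.1 gives
$$
h_r(s)\le g(r)\qquad(0\le s\le1).\tag{7}
$$
In particular, $g(r)\ge h_r(0)=0$.

*Choice of $\lambda$.* The conditional law of $s$ can be chosen separately for each $r$. Thus $\mathbb Eg(r)\le G$ for every finitely supported law of $r\ge0$ with mean one. One-point and two-point laws give $g(1)\le G$ and
$$
\frac{g(r_1)-G}{r_1-1}\le\frac{G-g(r_0)}{1-r_0}\qquad(r_0<1<r_1).
$$
Let $\lambda$ be the supremum of the left side over $r_1>1$. Then
$$
0\le g(r)\le G+\lambda(r-1)\qquad(r\ge0).\tag{8}
$$
Taking $r=0$ and $r\to\infty$ shows that $0\le\lambda\le G$.

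Equations (7) and (8) at $s=1$ give $cA(1,r)\le K+\lambda r$, and homogeneity yields (6). Since $A(s,1)\ge1$ for $s\ge1$, we obtain
$$
h_r(s)\le G+\lambda(r-1)+K(s-1)\qquad(s\ge1).\tag{9}
$$

*Choice of $\psi$.* For $\sigma>0$, define the finite quantities
$$
U_r(\sigma)=\sup_{s\ge1}\,[h_r(s)-\sigma(s-1)],\qquad
L_r(\sigma)=\sup_{0\le s\le1}\,[h_r(s)-\sigma(s-1)].
$$
Any two points on opposite sides of $1$ support a law with mean one. Therefore
$$
\min\{U_r(\sigma),L_r(\sigma)\}\le g(r).\tag{10}
$$
Let $\Sigma_r=\{\sigma\in(0,K]:U_r(\sigma)\le L_r(\sigma)\}$. Set $\psi(r)=\inf\Sigma_r$, or $\psi(r)=K$ if $\Sigma_r$ is empty.

For $r<r'$, the function $\Delta=h_{r'}-h_r$ is nondecreasing by Lemma A.1. Hence $U_{r'}\ge U_r+\Delta(1)$ and $L_{r'}\le L_r+\Delta(1)$. It follows that $\Sigma_{r'}\subseteq\Sigma_r$, so $\psi$ is nondecreasing.

*Verification of (5).* First let $s\ge1$. If $\Sigma_r$ is empty, use (9). Otherwise, (10) gives $U_r(\sigma)\le g(r)$ for $\sigma\in\Sigma_r$. Let $\sigma\to\psi(r)$ within this set and apply (8).

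Now let $s\le1$. If $\psi(r)=0$, use (7) and (8). Otherwise, every $\sigma\in(0,\psi(r))$ lies outside $\Sigma_r$, so (10) gives $L_r(\sigma)\le g(r)$. Let $\sigma\uparrow\psi(r)$ and apply (8). ∎

For distributions $p,q,u$ on $\Omega$, define
$$
e_j(p,q,u)=\sum_v(p(v)-u(v))\,R_j\big(q(v)/u(v)\big).
$$

**Lemma A.6 (Ramps suffice).** *In the setting of Lemma A.5, there are $d_0,\dots,d_{m^2}\ge0$ with $\sum_jd_j\le1+c$ such that, for all distributions $p,q,u$,*
$$
c\sum_vA(p(v),q(v))-\sum_vA(p(v),u(v))\le G+\frac{1+c}m+\sum_jd_j\,e_j(p,q,u).
$$

*Proof.* Let $\bar\psi$ be the piecewise linear function with $\bar\psi(j/m)=\psi((j+1)/m)$ for integers $j\ge0$. For $r=(j+t)/m$ with $t\in[0,1]$, apply (5) at $(j+1)/m$ and $(j+2)/m$, with weights $1-t$ and $t$. Both points are at least $r$, so monotonicity of $A$ gives
$$
h_r(s)\le G+\lambda(r-1)+\lambda/m+\bar\psi(r)(s-1).
$$

Let $\tilde\psi$ equal $\bar\psi$ on $[0,m]$, rise linearly to $K$ on $[m,m+1/m]$, and equal $K$ afterwards. Then $\bar\psi\le\tilde\psi\le K$, and $\tilde\psi=\tilde\psi(0)+\sum_jd_jR_j$ with $d_j\ge0$ and $\sum_jd_j\le K\le1+c$. Since $s-1\ge-1$,
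$$
h_r(s)\le G+\lambda(r-1)+\lambda/m+\tilde\psi(r)(s-1)+K\,\mathbf 1\{r>m\}.
$$

Substitute $s=p(v)/u(v)$ and $r=q(v)/u(v)$, and multiply by $u(v)$. Suppressing $v$, we get
$$
cA(p,q)-A(p,u)\le(G+\lambda/m)u+\lambda(q-u)+\tilde\psi(q/u)(p-u)+Ku\,\mathbf 1\{q>mu\}.
$$
This also holds when $u=0$: it is (6) if $q>0$, and its left side vanishes if $q=0$. Sum over $v$. The last term contributes at most $K/m$, and $\lambda+K=1+G\le1+c$. ∎

**Proof of Theorem 4.1.** Take
$$
n=\Big\lceil256\,\varepsilon^{-2}\ln\frac{2|\mathcal Q|(m^2+1)}\delta\Big\rceil .
$$
For the bet $i=(q,\eta R_j)$, we have $|z_{t,i}|\le\eta$ and $\mathbb E_tz_{t,i}=\eta\,\mathbb E_xe_j(p,q,\hat q_t)$. By Lemmas A.3 and A.4, with probability at least $1-\delta$, every $q$ and $j$ satisfy
$$
\frac1n\sum_t\mathbb E_xe_j(p,q,\hat q_t)\le2\eta+\frac\varepsilon4+\frac2{\eta n}\ln\frac{2|\mathcal Q|(m^2+1)}\delta\le\frac\varepsilon2.\tag{11}
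$$
This event does not depend on $A$.

On this event, fix $A$ and a draft $q$ attaining $\rho_A^*$. If $\rho_A^*\le\varepsilon$, the claim is trivial. Otherwise, apply Lemma A.6 with $\rho=\rho_A^*-\varepsilon$ and $u=\hat q_t$, and average over $x$ and $t$. Using (11) and $1/m\le\varepsilon/2$,
$$
\frac1n\sum_t\rho_A(\hat q_t)\ge c\rho_A^*-G-(1+c)\varepsilon=\Gamma_A(\rho_A^*-\varepsilon)-\varepsilon .
$$
The acceptance bound follows from $\Gamma_{\min}(\rho)=\rho_+^2$, which is proved directly from (1) in Appendix A.6. ∎

### A.4 The lower bound

**Lemma A.7.** *Let $\nu$ be an admissible law with rational probabilities. There are a finite vocabulary and a finite class $\mathcal Q$ such that, for every $A$, $n$, $\varepsilon>0$ and every learner using $n$ examples, some $\mu$ and $p$ satisfy:*

1. *For some $q\in\mathcal Q$, in every context, the pair $(|\Omega|p(v\mid x),|\Omega|q(v\mid x))$ has law $\nu$ when $v$ is uniform.*
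2. *$\mathbb E\rho_A(\hat q)\le\mathbb E_\nu A(s,1)+\varepsilon$.*

*Proof.* Write $\nu$ as the uniform law on a list $(s_l,r_l)$ indexed by $l\in\mathbb Z_V$. Let $\Omega=\mathbb Z_V$, and let $\mathcal Q$ consist of the drafts $q_j(v\mid x)=r_{v+j}/V$ for $j\in\mathbb Z_V$. Let $\mu$ be uniform on $N>n$ contexts.

Choose $J\in\mathbb Z_V$ uniformly. Independently for each context $x$, choose a uniformly random permutation $\sigma_x$ among those with $r_{\sigma_x(l)}=r_l$ for all $l$. Set
$$
p(v\mid x)=s_{\sigma_x(v+J)}/V.
$$
Every realization satisfies part 1 with $q=q_J$. Since $\mathbb E_\nu[s\mid r]=1$, averaging $p(v\mid x)$ over $\sigma_x$ gives $1/V$ for every value of $J$.

The training contexts are distinct except with probability at most $n^2/N$. Condition on any distinct training contexts. The observed tokens are then independent and uniform, even given $J$ and the permutations at unseen contexts. The learner's output is therefore independent of those variables.

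Put $u(x,v)=V\hat q(v\mid x)$. For uniform $(x,v)$, we have $\mathbb E_{x,v}u=1$ and
$$
\rho_A(\hat q)=\mathbb E_{x,v}\,A\big(s_{\sigma_x(v+J)},u(x,v)\big).
$$
At an unseen context, $\sigma_x(v+J)$ is uniform and independent of $u$. The function $u\mapsto\mathbb E_\nu A(s,u)$ is nonnegative and concave. Unseen contexts thus contribute at most $\mathbb E_\nu A(s,1)$ in expectation.

Seen contexts have total target mass $n/N$. By superadditivity and monotonicity, they contribute at most $A(n/N,1)$. Averaging over the random target gives
$$
\mathbb E\rho_A(\hat q)\le\mathbb E_\nu A(s,1)+A(n/N,1)+n^2/N.
$$
Take $N$ large, and choose a realization of the target on which the learner does no better than this average. ∎

**Proof of Theorem 4.2.** Mix a near-minimizer of (1) with a small point mass at $(1,1)$. Since $\rho<1$, this gives an admissible law with
$$
\mathbb EA(s,r)>\rho,\qquad\mathbb EA(s,1)<\Gamma_A(\rho)+\varepsilon/2.
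$$
Perturb its probabilities to positive rationals. Restore admissibility by dividing $r$ by its new mean and $s$ by its new conditional mean. By continuity, both strict inequalities survive a sufficiently small perturbation. Apply Lemma A.7 with $\varepsilon/2$. ∎

The proof of Lemma A.7 uses only that $u$ has *overall* mean one. Replace the $N$ contexts by $N$ equal subintervals of $[0,1]$, and regard $(x,v)$ as a single observation. The same argument then proves the lower bound for density estimation on $[0,1]\times\mathbb Z_V$.

### A.5 Fast rates

Let $\phi$ be one of the functions in (3), so that $a+b=1$ and $C=1/a$. Write $\phi_s$ for its derivative in the first argument, and define
$$
\psi(r)=\min\big\{1,\ \big(b-\phi_s(1,r)/a\big)_+\big\}.
$$
For the two families, $\phi_s(1,r)$ equals $-\beta\ln(\beta+(1-\beta)r)/H(\beta)$ and $\theta(1-r^{1-\theta})$, respectively. Hence $\psi$ is continuous and nondecreasing, vanishes near $0$, and equals $1$ for large $r$. It is smooth near $r=1$, where it equals $b$.

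**Lemma A.8.** *For all numbers $p,q,u\ge0$,*
$$
\phi(p,u)\le C\phi(p,q)+\big(\psi(q/u)-b\big)(p-u).\tag{12}
$$

*Proof.* Suppose $u=0$. The left side is $ap$. The right side is at least $(1-b)p=ap$ if $q>0$, and equals $p-bp=ap$ if $q=0$.

By homogeneity, it remains to treat $(p,q,u)=(s,r,1)$. Define
$$
\Phi(s)=\phi(s,1)-\phi(s,r)/a+b(s-1).
$$
We must show that $\Phi(s)\le\psi(r)(s-1)$. Note that $\psi(r)=\min\{1,\Phi'(1)_+\}$, and that $\Phi'(s)\to a-1+b=0$ as $s\to\infty$.

Convexity gives $\phi(s,1)\le b(1-s)$ for $s\le1$ and $\phi(s,1)\le a(s-1)$ for $s\ge1$. Since $\phi\ge0$,
$$
\Phi(s)\le(s-1)_+.\tag{13}
$$
For the Jensen–Shannon family, $\Phi''(s)$ has the sign of $\beta s(a-r)-(1-\beta)rb$. For the power family, it has the sign of $\theta-r^{1-\theta}$. In both cases $\Phi$ is first concave and then convex, where either part may be empty. On the convex part, $\Phi'\le0$ because its limit is zero.

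For $s\ge1$, it follows that $\Phi'(s)\le\Phi'(1)_+$. Integrating from $1$ and using (13) proves the claim.

For $s\le1$, equation (13) suffices if $\Phi'(1)\le0$. If $\Phi'(1)>0$, then $\Phi$ is concave on $[0,1]$, and
$$
\Phi(s)\le\Phi(1)+\Phi'(1)(s-1)\le\psi(r)(s-1).\qquad∎
$$

**Proof of Theorem 4.3.** Rescaling $D$ affects only $K_D$, so use the normalization (3). Use one bet $(q,\eta\psi)$ for each $q\in\mathcal Q$, with initial weight $\pi(q)$. We choose $\eta$ below. By Lemma A.2, Lemma A.3 applies with $\xi=0$.

Fix a context, a round and a draft $q$. Write $u=\hat q_t$, $d=D(p\|q)$, $\hat d=D(p\|u)$ and $\zeta(v)=\psi(q(v)/u(v))-b$. The payoff of the bet is $z=\eta(\zeta(y)-\mathbb E_u\zeta)$. Summing (12) over tokens gives
$$
\mathbb E_{y\sim p}\,z\ge\eta(\hat d-Cd).\tag{14}
$$

We next bound the second moment, with implied constants depending only on $D$. The ratio $\phi(s,r)/(\sqrt s-\sqrt r)^2$ extends to a positive continuous function on the segment $s+r=1$, because $a,b>0$ and $\phi_{ss}(1,1)>0$. Thus
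$$
\|\sqrt p-\sqrt q\|_2^2=O(d),\qquad\|\sqrt p-\sqrt u\|_2^2=O(\hat d).
$$
Since $\psi$ is bounded and smooth near $1$, we have $(\psi(r)-b)^2=O((\sqrt r-1)^2)$. Therefore
$$
\mathbb E_u\zeta^2=O\big(\|\sqrt q-\sqrt u\|_2^2\big)=O(d+\hat d).
$$
The inequalities $|\zeta|\le1$ and $p\le2u+2(\sqrt p-\sqrt u)^2$ give the same bound on $\mathbb E_p\zeta^2$. So there is $B_D\ge1$ with
$$
\mathbb E_{y\sim p}\,z^2\le B_D\eta^2(d+\hat d).\tag{15}
$$

Choose $\eta=\tau/(4B_D(C+1))$, and put $\gamma=2B_D\eta\le1/4$. Apply Lemma A.3 with $\mathbb E_t$ conditioning on $x_t$. Equations (14) and (15) give
$$
(1-\gamma)\sum_{t\le n}\hat d_t\le(C+\gamma)\sum_{t\le n}d_t+\frac2\eta\ln\frac2{\pi(q)\delta}.
$$
Since $(C+\gamma)/(1-\gamma)\le C+\tau$, part (a) follows.

For part (b), average (14) and (15) over $x\sim\mu$, and apply Lemma A.3 without conditioning on $x_t$. Divide by $n$ and use convexity of $D$ in its second argument. ∎

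### A.6 Computing the curves and factors

**Proof of Corollary 5.1.** By Theorems 4.1 and 4.2, the optimal factor of $1-\rho_A$ is
$$
\sup_{0\le\rho<1}\frac{1-\Gamma_A(\rho)}{1-\rho}.\tag{16}
$$
By Lemma A.1, it suffices to compute the curves for $\rho>0$.

*Acceptance, with or without lenience.* Let $A(s,r)=\min(s/\ell,r)$ with $0<\ell\le1$. For an admissible law, put $X=\mathbb E[A(s,r)\mid r]$ and $Y=\mathbb E[A(s,1)\mid r]$. Then
$$
X\le\min(1/\ell,r),\qquad X\le\max(1,r)\,Y.
$$
Multiplying gives $X^2\le rY/\ell$. By Cauchy–Schwarz and $\mathbb Er=1$, we get $(\mathbb EX)^2\le\mathbb EY/\ell$. Hence $\Gamma_A(\rho)\ge\ell\rho^2$.

For the reverse inequality, use the following law.

- With probability $\ell\rho$, set $r=1/(\ell\rho)$. Given this value, let $s=1/\rho$ with probability $\rho$ and $s=0$ otherwise.
- With the remaining probability, set $r=0$ and let $s$ be an $R$-spike.

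This law is admissible and has $\mathbb EA(s,r)=\rho$. Also $\mathbb EA(s,1)\to\ell\rho^2$ as $R\to\infty$. Equation (16) now gives factor $2$ for $\ell=1$ and an infinite factor for $\ell<1$.

*Power divergences.* Put $Y=\mathbb E[s^\theta\mid r]\in[0,1]$. Hölder's inequality gives
$$
\mathbb EA(s,r)=\mathbb E[Yr^{1-\theta}]\le\big(\mathbb EY^{1/\theta}\big)^\theta\le(\mathbb EY)^\theta,
$$
so $\Gamma_A(\rho)\ge\rho^{1/\theta}$.

For $t\in[0,1)$, define an admissible law $\nu_{t,R}$ as follows. With probability $1-t$, set $(s,r)=(1,1/(1-t))$. With probability $t$, set $r=0$ and let $s$ be an $R$-spike. Under this law, $\mathbb EA(s,r)=(1-t)^\theta$ and $\mathbb EA(s,1)\to1-t$ as $R\to\infty$. Thus $\Gamma_A(\rho)=\rho^{1/\theta}$, and (16) equals $1/\theta$.

*Jensen–Shannon divergences.* Take expectations in (12) at $(p,q,u)=(s,r,1)$ under an admissible law. The last term has mean zero, so
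$$
1-\mathbb EA(s,1)\le C\,\big(1-\mathbb EA(s,r)\big).
$$
Hence (16) is at most $C$. Under $\nu_{t,R}$,
$$
1-\mathbb EA(s,r)=at+\phi(1-t,1)=at+O(t^2),
$$
while $1-\mathbb EA(s,1)\to t$ as $R\to\infty$. Letting $t\downarrow0$ shows that (16) is at least $1/a=C$. At $\beta=1/2$, this equals $2$.

*Reverse KL.* Apply Lemma A.7 to $\nu_{1/2,16}$ and $A(s,r)=s^\theta r^{1-\theta}$, where $\theta\le1/2$. By part 1 of that lemma, some draft has $D_{\mathrm{KL}}(q\|p)=\ln2$ in every context. Since $\mathbb Es^\theta\le5/8$, part 2 gives a target on which the learner has $\mathbb E\rho_A(\hat q)\le3/4$.

The inequality $y^\theta\ge1+\theta\ln y$ implies $D_{\mathrm{KL}}(\hat q\|p)\ge D_\theta(p\|\hat q)/\theta$. The learner's expected reverse KL is therefore at least $1/(4\theta)$. Since $\theta$ can be arbitrarily small, no finite factor is attainable. ∎
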